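# Iterative Rounding for Element and {0,1,2} Vertex Connectivity without Laminar Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the survivable network design problem, one seeks a cheapest subgraph of an undirected graph that joins each pair of vertices $i,j$ by $r_{ij}$ disjoint paths. Fleischer, Jain, and Williamson gave 2-approximation algorithms for element connectivity, and for vertex connectivity with $r_{ij}\in\{0,1,2\}$. Their main theorem says that every nonzero basic solution of the covering LP of an integer-valued, weakly two-supermodular function has a coordinate of value at least $1/2$. Their proof and its later simplifications construct a laminar basis of tight constraints and then count along the associated forest.

We give a short, self-contained proof that uses no laminar family and chooses no basis. A single induction, which splits off one maximal tight set pair, bounds the rank of the tight constraints directly. The same induction proves the companion theorem for $\{0,1,2\}$ vertex connectivity.

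## 1 Introduction

An instance of the survivable network design problem (SNDP) consists of an undirected graph, nonnegative edge costs, and integer requirements $r_{ij}=r_{ji}\ge 0$. A solution is a subgraph containing $r_{ij}$ disjoint paths between $i$ and $j$, for all $i\ne j$. There are three usual meanings of "disjoint". In EC-SNDP the paths share no edge. In VC-SNDP they also share no internal vertex. In the *element connectivity problem* (ELC), only designated terminals have positive requirements, and the paths share no edge and no nonterminal.

Iterative rounding gives a 2-approximation for such a problem once we know that nonzero basic solutions of its residual linear programs have an edge of value at least $1/2$. This paper is about the proof of that property.

### 1.1 Related Work

Jain [6] proved the property for weakly supermodular set functions, which covers EC-SNDP. Fleischer, Jain, and Williamson [4] extended it to weakly two-supermodular functions of set pairs, which covers ELC. With a further uncrossing argument they handled VC-SNDP with requirements in $\{0,1,2\}$. Cheriyan, Vempala, and Vetta [3] also obtained the result for ELC through set pairs. These proofs have two stages. First, the tight constraints are shown to have a laminar basis. Second, a count over the forest of that basis shows that it has too few members.

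Later work shortened the second stage. Nagarajan, Ravi, and Singh [7] gave a fractional token argument for both sets and set pairs; see also Bansal, Khandekar, and Nagarajan [1]. Chekuri and Rukkanchanunt [2] recast the count for sets as an induction: the number of basis members inside a member $S$ is at most the requirement of $S$ plus the number of edges inside $S$. Using a reduction of Zhao, Nagamochi, and Ibaraki [8], they also derived a 2-approximation for ELC from Jain's theorem. The arguments in [2, 7] are the simplest we know of, and both retain the first stage.

### 1.2 Our Contribution

We reprove both main theorems of [4], namely its Theorems 3.5 and 3.13, without the first stage. Jain's theorem is a special case and is not assumed.

The idea is easiest to state for sets. Let $A$ be a maximal tight proper subset of an arbitrary set $U$. Uncrossing a tight set $T\subseteq U$ with $A$, just once, can produce only tight subsets of $A$, tight subsets of $U-A$, and $U$ itself. So the rank of the tight cuts inside $U$ is at most the rank inside $A$ plus the rank inside $U-A$, plus one if $U$ is tight. We bound this recurrence by a superadditive potential.

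For set pairs the argument is the same. It needs no definition of when two pairs cross, no lemma that uncrossing reduces the number of crossings, no spanning laminar family, and no assignment of tokens to the nodes of a forest. Our three short Lemmas 4.2–4.4 replace all of Definition 4.2 through Lemma 4.10 of [4], including the counting lemma quoted there from [6].

Several ingredients come from earlier work. Lemma 4.1 is the standard uncrossing identity [4, 6]. On tight sets, our potential is the bound used in [2], and the inequality $2x(e)<1$ plays the same role as in [7]. The formulations and the rounding algorithm are those of [4], as is the exceptional identity in the last case of Lemma 5.1. What we add is the splitting recurrence and the induction on rank over all pairs, tight or not, together with a shorter derivation of uncrossing for $\{0,1,2\}$ requirements.

Section 2 sets up notation. Section 3 states the two theorems and derives the algorithms. Section 4 proves the main theorem, using only Lemma 2.1 from the earlier sections. Section 5 treats $\{0,1,2\}$ vertex connectivity, and Section 6 explains how the linear programs are solved.

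## 2 Preliminaries

Let $G=(V,E)$ be a loopless undirected graph, possibly with parallel edges. We identify an ordered pair $(S,S')$ of disjoint vertex sets with its sign vector $s\in\{-1,0,1\}^V$, which is $1$ on $S$, $-1$ on $S'$, and $0$ elsewhere. We call $s$ a *pair*. Pairs are ordered coordinatewise, and $s<t$ means that $s\le t$ and $s\ne t$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and put $s\setminus t=s\wedge(-t)$.

The four *corners* of $s=(S,S')$ and $t=(T,T')$ are

$$
\begin{aligned}
s\wedge t&=(S\cap T,\ S'\cup T'), &\qquad s\vee t&=(S\cup T,\ S'\cap T'),\\
s\setminus t&=(S\cap T',\ S'\cup T), &\qquad t\setminus s&=(S'\cap T,\ S\cup T').
\end{aligned}
$$

Two corners in the same row are *opposite*. Exchanging $s$ and $t$, or negating either one, permutes the corners up to sign and keeps opposite corners opposite.

A pair $s$ *separates $i$ from $j$* if $s_i=1$ and $s_j=-1$. An edge *crosses* $s$ if $s$ separates one of its ends from the other. Let $\chi_s\in\{0,1\}^E$ indicate the edges that cross $s$, and let $\delta_F(s)$ be the set of edges of $F$ that cross $s$. For $x\in\mathbb R^E$, put $x(s)=x\cdot\chi_s$. Finally, let $z(s)$ be the number of zeros of $s$.

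**Lemma 2.1** *If $p,q$ are opposite corners of $s,t$, then $\chi_p+\chi_q\le\chi_s+\chi_t$ and $z(p)+z(q)=z(s)+z(t)$.*

**Proof:** Negation changes neither $\chi$ nor $z$, so we may assume that $p=s\wedge t$ and $q=s\vee t$. At each vertex, $p$ and $q$ take the same two values as $s$ and $t$. This gives the equation.

If $p$ separates $i$ from $j$, then $s_i=t_i=1$ and one of $s_j,t_j$ is $-1$, so $s$ or $t$ separates $i$ from $j$. The same conclusion holds symmetrically for $q$. If both $p$ and $q$ separate $i$ from $j$, then so do both $s$ and $t$, which lie between them. Adding over the two orderings of the ends of an edge gives the inequality. ∎

## 3 Vertex and Element Connectivity

### 3.1 Formulations

Let $f$ map pairs to $\mathbb Z\cup\{-\infty\}$. The value $-\infty$ marks a pair that imposes no constraint. For costs $c\ge0$, the covering LP of $f$ is

$$
\min\ \{\,c\cdot x\ :\ x(s)\ge f(s)\text{ for all pairs }s,\quad 0\le x(e)\le 1\text{ for all }e\in E\,\}.\tag{WTS}
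$$

A *basic solution* is a feasible point at which the constraints holding with equality have rank $|E|$. For $F\subseteq E$, the *residual LP* is (WTS) for the graph $(V,E-F)$ and the function $f-|\delta_F|$.

Let $\rho(s)$ be the largest $r_{ij}$ such that $s$ separates $i$ from $j$, or $0$ if there are no such $i,j$. Note that $\rho(-s)=\rho(s)$. The two requirement functions are as follows.

- For VC-SNDP with requirements in $\{0,1,2\}$, put $g_2=\rho-z$.
- For ELC, put $g_{\rm elt}(s)=\rho(s)-z(s)$ if $s$ is nonzero at every terminal, and $g_{\rm elt}(s)=-\infty$ otherwise.

Menger's theorem says that, for $Q\subseteq V-\{i,j\}$, the maximum number of $i$–$j$ paths sharing no member of $E\cup Q$ equals the minimum number of members of $E\cup Q$ whose removal disconnects $i$ from $j$. Hence the integral solutions of (WTS) for $g_2$ and $g_{\rm elt}$ are exactly the solutions of the respective problems.

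### 3.2 Weak Two-Supermodularity

A function $f$ is *weakly two-supermodular* if, for all pairs $s,t$,

$$
f(s)+f(t)\le\max\{\,f(s\wedge t)+f(s\vee t),\ \ f(s\setminus t)+f(t\setminus s)\,\}.\tag{1}
$$

By Lemma 2.1, if $f$ satisfies (1) at two given pairs, then so do $f-z$ and $f-|\delta_F|$, for any edge set $F$.

**Theorem 3.1** ([4, Theorem 3.5]) *If $f:\{-1,0,1\}^V\to\mathbb Z\cup\{-\infty\}$ is weakly two-supermodular, then every nonzero basic solution $x$ of (WTS) has $x(e)\ge1/2$ for some edge $e$.*

The word "nonzero" is implicit in [4]. The zero vector is feasible only if $f\le0$, in which case there is nothing to cover. Jain's theorem is the case in which $f(s)=-\infty$ whenever $s$ has a zero.

### 3.3 Approximation Algorithms

We recall the rounding argument of [6]. Suppose that (WTS) is feasible, and that every nonzero basic solution of every residual LP has a coordinate of value at least $1/2$. Start with $F=\emptyset$. While $f-|\delta_F|$ has a positive value, compute an optimal basic solution $x$ of the residual LP, and add to $F$ an edge $e$ with $x(e)\ge1/2$.

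Since $x(e)\le1$, the remaining coordinates of $x$ are feasible for the next residual LP. The optimum therefore falls by at least $c(e)x(e)\ge c(e)/2$. Summing over the iterations, the final set $F$ is a solution costing at most twice the optimum of (WTS).

By Theorem 3.1, this applies to every weakly two-supermodular $f$, because $f-|\delta_F|$ is again weakly two-supermodular.

### 3.4 Implications for Element and Vertex Connectivity

If $\rho(s)>0$, a *witness* for $s$ is an ordered pair of vertices $(i,j)$ such that $s$ separates $i$ from $j$ and $r_{ij}=\rho(s)$.

**Lemma 3.2** *Fix a witness for each of $s,t$ at which $\rho$ is positive. If both $s$ and $t$ are nonzero at all vertices of these witnesses, then $\rho$ satisfies (1) at $s,t$.*

**Proof:** We may assume that $\rho(s)\ge\rho(t)$ and, since $\rho\ge0$, that $\rho(s)>0$. Let $(i,j)$ be the witness for $s$. Negating $t$ and reversing its witness if necessary, assume that $t_j=-1$. Then $s\vee t$ separates $i$ from $j$.

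If $t_i=1$, then $s\wedge t$ also separates $i$ from $j$, and the first sum in (1) is at least $2\rho(s)$.

If $t_i=-1$, then $s\setminus t$ separates $i$ from $j$, so both $\rho(s\vee t)$ and $\rho(s\setminus t)$ are at least $\rho(s)$. This suffices when $\rho(t)=0$. Otherwise let $(k,l)$ be the witness for $t$. Then $k$ is separated from $l$ by $s\wedge t$ if $s_k=1$, and by $t\setminus s$ if $s_k=-1$. In either case (1) follows. ∎

In ELC all witnesses consist of terminals. Moreover, if $s$ and $t$ are nonzero at every terminal, then so are their corners. Hence $g_{\rm elt}$ is weakly two-supermodular. The function $g_2$ need not be, and Section 5 proves the following theorem for it.

**Theorem 3.3** ([4, Theorem 3.13]) *Let all $r_{ij}\in\{0,1,2\}$, and let $F\subseteq E$. Every nonzero basic solution $x$ of the residual LP for $g_2$ has $x(e)\ge1/2$ for some $e\in E-F$.*

With Section 3.3 and the oracle of Section 6, the two theorems give the algorithms of [4].

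**Corollary 3.4** *For feasible instances with nonnegative costs, there are polynomial-time 2-approximation algorithms for ELC, and for VC-SNDP with requirements in $\{0,1,2\}$.*

## 4 Proof of Theorem 3.1

Suppose that $x$ is a nonzero basic solution with all coordinates below $1/2$. Delete the edges of value zero, so that

$$E\neq\emptyset\qquad\text{and}\qquad 0<x(e)<\tfrac12\ \text{ for all }e\in E.$$

Call a pair $s$ *tight* if $x(s)=f(s)$ and $\chi_s\ne0$. For a tight pair, $x(s)$ is a positive integer. The only bounds on variables that held with equality were those of the deleted edges. Since $x$ is basic, the vectors $\chi_s$ of the tight pairs therefore span $\mathbb R^E$.

**Lemma 4.1 (Uncrossing)** *If $s,t$ are tight and $f$ satisfies (1) at $s,t$, then $\chi_s+\chi_t$ lies in the span of the vectors of their tight corners.*

**Proof:** Let $p,q$ be opposite corners attaining the maximum in (1). By feasibility and Lemma 2.1,

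$$x(s)+x(t)=f(s)+f(t)\le f(p)+f(q)\le x(p)+x(q)\le x(s)+x(t).$$

Equality holds throughout, so each of $p,q$ is tight or has $\chi=0$. Since $x$ is positive on every edge and $\chi_p+\chi_q\le\chi_s+\chi_t$, equality also forces $\chi_p+\chi_q=\chi_s+\chi_t$. ∎

From here on, we use weak two-supermodularity only through the following consequence.

> **(U)** For tight $s,t$, the vector $\chi_t$ lies in the span of $\chi_s$ and the vectors of the tight corners of $s,t$.

For any pair $u$, tight or not, define

$$W(u)=\operatorname{Span}\{\chi_t:\ t\text{ is tight and }t\le u\}.$$

**Lemma 4.2 (Splitting)** *Let $a$ be maximal among the tight pairs strictly below $u$, and let $b=u\setminus a$. Then $b<u$, and $W(u)$ is spanned by $W(a)$, $W(b)$ and, if $u$ is tight, $\chi_u$.*

**Proof:** Since $\chi_a\ne0$, some vertex $i$ has $a_i=1$. There $u_i=1$ and $b_i=-1$, so $b<u$. In particular, $W(u)$ contains both $W(a)$ and $W(b)$.

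Let $t\le u$ be tight, and apply (U) to $a,t$. The corners $a\wedge t$ and $a\setminus t$ are at most $a$. The corner $t\setminus a$ is at most $b$. The corner $a\vee t$ lies between $a$ and $u$, so if it is tight, it equals $a$ or $u$. Thus $\chi_t$ lies in the stated span. ∎

We bound the dimension of $W(u)$ by the potential $\varphi(u)=\sum_{e\in E}w_u(e)$, where

$$
w_u(e)=\begin{cases}
0&\text{if $u$ equals $1$ at neither end of $e$},\\
x(e)&\text{if $e$ crosses $u$},\\
1&\text{if $u$ equals $1$ at one end of $e$ and is nonnegative at the other.}
\end{cases}
$$

Each weight $w_u(e)$ is nondecreasing in $u$. Also, $\varphi(u)-x(u)$ is a nonnegative integer. Hence $\varphi(u)$ is an integer whenever $u$ is tight.

**Lemma 4.3** *If $a\le u$ and $b=u\setminus a$, then $\varphi(a)+\varphi(b)\le\varphi(u)$. Equality implies $\chi_a+\chi_b=\chi_u$.*

**Proof:** We prove both assertions edge by edge. Suppose that one of $w_a(e),w_b(e)$ is zero. By monotonicity, the other is at most $w_u(e)$. If it equals $w_u(e)$, then $\chi_a(e)+\chi_b(e)=\chi_u(e)$, because $e$ crosses a pair exactly when its weight there is $x(e)$.

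Now suppose that both weights are positive. Then $a_i=1$ and $b_j=1$ for some ends $i,j$ of $e$. Since $b\le-a$, we have $b_i=a_j=-1$. So $i\ne j$, the edge crosses both $a$ and $b$, and $u_i=u_j=1$. Hence

$$w_a(e)+w_b(e)=2x(e)<1=w_u(e).\qquad∎$$

**Lemma 4.4** *Every pair $u$ satisfies $\dim W(u)\le\varphi(u)$, with equality only if $\chi_u\in W(u)$.*

**Proof:** We use induction on $u$ in the partial order. If no tight pair lies strictly below $u$, put $W'=\{0\}$. Otherwise take $a,b$ from Lemma 4.2 and put $W'=W(a)+W(b)$. In both cases $W(u)$ is spanned by $W'$ and, if $u$ is tight, $\chi_u$. We claim that

$$\dim W'\le\varphi(u),\quad\text{with equality only if }\chi_u\in W'.\tag{2}$$

In the first case, this holds because $\varphi(u)\ge0$, and $\varphi(u)=0$ forces $\chi_u=0$. In the second case, induction and Lemma 4.3 give

$$\dim W'\le\dim W(a)+\dim W(b)\le\varphi(a)+\varphi(b)\le\varphi(u).$$

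If equality holds throughout, then $\chi_a\in W(a)$, $\chi_b\in W(b)$, and $\chi_u=\chi_a+\chi_b\in W'$. This proves (2).

If $W(u)=W'$, we are done. Otherwise $u$ is tight and $\chi_u\notin W'$, so (2) gives $\dim W'<\varphi(u)$. Both sides are integers. Therefore $\dim W(u)=\dim W'+1\le\varphi(u)$, and $\chi_u\in W(u)$ because $u$ is tight. ∎

**Proof of Theorem 3.1:** Let $u$ be the all-ones pair $(V,\emptyset)$. Then $W(u)=\mathbb R^E$, $\varphi(u)=|E|$, and $\chi_u=0$. So $u$ is not tight, while some pair below it is. Take $a,b$ from Lemma 4.2. By Lemmas 4.2, 4.4 and 4.3,

$$|E|=\dim\bigl(W(a)+W(b)\bigr)\le\varphi(a)+\varphi(b)\le\varphi(u)=|E|.$$

The equality case of Lemma 4.3 now gives $\chi_a+\chi_b=0$. This is impossible, since both vectors are nonnegative and $\chi_a\ne0$. ∎

## 5 {0,1,2} Vertex Connectivity

To prove Theorem 3.3, we need only establish (U) in its setting.

### 5.1 Uncrossing

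Let all $r_{ij}\in\{0,1,2\}$, fix $F$, and put

$$h=\max\{\rho,z\},\qquad f=h-z-|\delta_F|.$$

The functions $f$ and $g_2-|\delta_F|$ differ only where both are nonpositive, so they define the same polytope. Suppose that $x$ is a nonzero basic solution with all coordinates below $1/2$. As in Section 4, index the vectors $\chi_s$ by the support of $x$, and call $s$ tight if $x(s)=f(s)$ and $\chi_s\ne0$. A tight pair has $f(s)>0$, and hence

$$z(s)<h(s)=\rho(s)\le2.\tag{3}$$

**Lemma 5.1** *For tight $s,t$, there are $\alpha,\beta>0$ such that $\alpha\chi_s+\beta\chi_t$ lies in the span of the vectors of their tight corners.*

**Proof:** Since $f$ is invariant under negation, we are free to exchange $s$ and $t$ or to negate either one. If $h$ satisfies (1) at $s,t$, then so does $f$, and Lemma 4.1 gives the result with $\alpha=\beta=1$.

Fix witnesses for $s$ and $t$. If both pairs are nonzero at all the witness vertices, then $\rho$ satisfies (1) at $s,t$ by Lemma 3.2. So does $h$, because $h\ge\rho$ with equality at $s$ and $t$.

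Otherwise, by symmetry, we may assume that $s$ has a witness $(i,j)$ with $t_i=0$. By (3), $i$ is the only zero of $t$, and $\rho(t)=2$. Negating $t$ if necessary, assume that $t_j=-1$. Let $(k,l)$ be a witness for $t$. Thus

$$s_i=1,\quad s_j=-1,\qquad t_i=0,\quad t_j=-1,\quad t_k=1,\quad t_l=-1,\qquad r_{kl}=2.$$

*Case (i): $s_k\ge0$.* The corner $s\vee t$ separates $i$ from $j$, so $h(s\vee t)\ge h(s)$. The corner $s\wedge t$ either separates $k$ from $l$ or vanishes at both $i$ and $k$, so $h(s\wedge t)\ge2=h(t)$. Thus $h$ satisfies (1).

*Case (ii): $s_k=-1$ and $s_l\ge0$.* The corner $t\setminus s$ separates $k$ from $l$. The corner $s\setminus t$ either separates $l$ from $k$ or vanishes at both $i$ and $l$. So $h\ge2$ at both corners, and again $h$ satisfies (1).

*Case (iii): $s_k=s_l=-1$.* Both $p=t\setminus s$ and $q=s\vee t$ separate $k$ from $l$, so $h(p),h(q)\ge2$. At a vertex $v$, the values $(p_v,q_v)$ are $(-s_v,1)$ if $t_v=1$, are $(-1,s_v)$ if $t_v=-1$, and are $(-1,1)$ if $v=i$. Hence $z(p)+z(q)=z(s)$.

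By Lemma 2.1, an edge crossing $p$ or $q$ crosses $s$ or $t$. An edge crossing both $p$ and $q$ crosses $t$, since $p_v=1$ implies $t_v=1$, and $q_v=-1$ implies $t_v=-1$. These statements apply to the edges of $F$ as well, so

$$\chi_p+\chi_q\le\chi_s+2\chi_t,\qquad |\delta_F(p)|+|\delta_F(q)|\le|\delta_F(s)|+2|\delta_F(t)|.$$

Using $h(s)\le2$ and $f(t)=1-|\delta_F(t)|$, we obtain

$$
\begin{aligned}
x(s)+2x(t)=f(s)+2f(t)&\le4-z(s)-|\delta_F(s)|-2|\delta_F(t)|\\
&\le f(p)+f(q)\le x(p)+x(q)\le x(s)+2x(t).
\end{aligned}
$$

Equality holds throughout. As in Lemma 4.1, each of $p,q$ is tight or has $\chi=0$, and $\chi_p+\chi_q=\chi_s+2\chi_t$. ∎

### 5.2 Proof of Theorem 3.3

Lemma 5.1 implies (U). The vectors of the tight pairs span the space indexed by the support of $x$, and $x(s)$ is an integer for each tight $s$. Apart from $0<x(e)<1/2$ on the nonempty support, these are the only facts that Section 4 uses after stating (U). The same contradiction follows. ∎

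## 6 Implementation Issues

The residual LPs are solved as in [4]. Given $x\in[0,1]^{E-F}$ and a requirement $r_{ij}>0$, give capacity $1$ to each edge of $F$ and capacity $x(e)$ to every other edge $e$. For ELC, give capacity $1$ to each nonterminal. For VC-SNDP, give capacity $1$ to each vertex other than $i$ and $j$. All remaining vertices have infinite capacity.

One maximum flow computation then minimizes $x(s)+|\delta_F(s)|+z(s)$ over the pairs $s$ that impose a constraint and separate $i$ from $j$. If the minimum is below $r_{ij}$, the minimizer gives a violated constraint. If this happens for no $i,j$, then $x$ is feasible.

Given a polynomial-time separation oracle for a nonempty rational polytope whose inequalities have polynomial encoding length, the ellipsoid method finds an optimal vertex in polynomial time [5]. The algorithm of Section 3.3 makes at most $|E|$ iterations, which completes the proof of Corollary 3.4.

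## References

[1] N. Bansal, R. Khandekar, and V. Nagarajan. Additive guarantees for degree-bounded directed network design. *SIAM Journal on Computing*, 39(4):1413–1431, 2009.

[2] C. Chekuri and T. Rukkanchanunt. A note on the survivable network design problem. arXiv:1608.02515, 2016.

[3] J. Cheriyan, S. Vempala, and A. Vetta. Network design via iterative rounding of setpair relaxations. *Combinatorica*, 26(3):255–275, 2006.

[4] L. Fleischer, K. Jain, and D. P. Williamson. Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems. *Journal of Computer and System Sciences*, 72(5):838–867, 2006. Statement numbers refer to the manuscript of December 1, 2003.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, 1988.

[6] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

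[7] V. Nagarajan, R. Ravi, and M. Singh. Simpler analysis of LP extreme points for traveling salesman and survivable network design problems. *Operations Research Letters*, 38(3):156–160, 2010.

[8] L. Zhao, H. Nagamochi, and T. Ibaraki. A primal-dual approximation algorithm for the survivable network design problem in hypergraphs. *Discrete Applied Mathematics*, 126(2–3):275–289, 2003.
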